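# A Short Proof of the Continuum Limit of Laplace Learning on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace Learning extends a few labels to a whole data set by minimising a graph Dirichlet energy. Antony Oliver, Roberts, Schönlieb and Thorpe identified the $\Gamma$-limit of this energy for point clouds drawn from a finite-dimensional submanifold of Wasserstein space. We give a short proof of their theorem and of the accompanying compactness result. Counting samples in small cells turns the graph energy into a weighted $\mathrm L^p$ norm of difference quotients, whose weights converge almost everywhere. The upper bound is then dominated convergence, and the lower bound is weak lower semicontinuity of the norm. The proof works above the connectivity scale in every dimension. We also show by examples that the original statements need three corrections, and we prove the corrected statements.

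## 1 Introduction

In many classification problems each observation is itself a cloud of points, and only a few observations carry labels. One can regard the clouds as probability measures, join those that are close in the Wasserstein distance, and spread the labels by Laplace Learning [25]. The behaviour of this method on large data sets is governed by the variational limit of its energy.

We use the model of Antony Oliver, Roberts, Schönlieb and Thorpe [3]. Write $W$ for the $2$-Wasserstein distance between measures on $\Omega\subset\mathbb R^k$. A bi-Lipschitz map $E$ parameterises a family $\Lambda$ of such measures by a domain $\mathcal S\subset\mathbb R^d$. Parameters $\theta_1,\dots,\theta_n$ are drawn from a density $\rho$, and each $\mu_i=E(\theta_i)$ is observed through the empirical measure $\hat\mu_i$ of $m_n$ samples. For a kernel $\eta$ and a length scale $\varepsilon_n$, the graph $p$-Dirichlet energy is
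$$
\mathcal E_n(f_n)=\frac1{n^2\varepsilon_n^{d+p}}\sum_{i,j=1}^n\eta\Big(\frac{W(\hat\mu_i,\hat\mu_j)}{\varepsilon_n}\Big)\,|f_n(\hat\mu_i)-f_n(\hat\mu_j)|^p. \tag{1.1}
$$

Let $B_\theta(h)$ be the velocity field that moves $E(\theta)$ when $\theta$ moves in the direction $h$. Let $\Pi_\theta$ be the orthogonal projection onto the Wasserstein tangent space at $E(\theta)$, and put
$$
|h|_\theta=\|\Pi_\theta B_\theta(h)\|_{\mathrm L^2(E(\theta))},\qquad w(\theta,h)=\eta(|h|_\theta)\,\rho(\theta)^2 .
$$
The continuum energy of $f:\Lambda\to\mathbb R$ is
$$
\mathcal E_\infty(f)=\int_{\mathbb R^d}\int_{\mathcal S}w(\theta,h)\,|h\cdot\nabla u(\theta)|^p\,d\theta\,dh,\qquad u=f\circ E, \tag{1.2}
$$
if $u\in\mathrm W^{1,p}(\mathcal S)$, and $+\infty$ otherwise. In [3] the fields $B_\theta(h)$ are understood as tangent vectors. The projection then has no effect, and (1.2) is exactly the functional of [3].

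The main theorem of [3] is the almost sure $\Gamma$-convergence of $\mathcal E_n$ to $\mathcal E_\infty$. Its proof passes through two further graph energies, which are compared first for indicator kernels, then for step kernels, and then in general. The comparison rests on a uniform second-order expansion of $W$ from [16]. A separate $\Gamma$-convergence theorem for position-dependent kernels is then proved by mollification and Taylor expansion.

Our strategy is to leave the kernel as it is. After the poorly sampled vertices are set aside, the energy is exactly
$$
\int_{\mathbb R^d}\int_{\mathcal S}w_n(\theta,h)\Big|\frac{u_n(\theta+\varepsilon_nh)-u_n(\theta)}{\varepsilon_n}\Big|^p d\theta\,dh,
$$
where $u_n$ is a piecewise constant version of $f_n$. Both sampling errors and all of the geometry sit in the bounded weight $w_n$. Since the integrand is convex in the difference quotient, it is enough that $w_n\to w$ almost everywhere. This holds because a Lipschitz curve has a speed at almost every time.

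### 1.1 Contributions

1. **A short proof of variational convergence.** Theorem 4.6 gives $\Gamma$-convergence for every $p>1$ under the hypotheses of [3], and Theorem 4.4 gives compactness. We use no lemma of [3], no result of [16], and no $\Gamma$-convergence or compactness theorem for graph or nonlocal energies. Apart from textbook results, we import only the known rates for $W(\hat\mu_i,\mu_i)$, in terms of which the hypotheses are written.
2. **A wider range.** The proof needs no $\mathrm L^\infty$ constraint on the functions. It also allows $\varepsilon_n\gg(\log n/n)^{1/d}$ for all $d$, which is weaker than the condition in [3] when $d\le2$.
3. **Three corrections.** For $p=1$ the limit is finite on $\mathrm{BV}$, so it cannot be (1.2). Theorem 4.9 gives the correct limit for tangent fields. Next, tangency is missing from the formal assumptions of [3], and without it the projection $\Pi_\theta$ is necessary. Finally, compactness under an $\mathrm L^p$ bound needs a growth condition on $m_n$, which [3] imposes in a lemma but omits from the theorem. Subsection 4.4 gives a counterexample for each point.

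### 1.2 Related Works

**Consistency Results:** García Trillos and Slepčev [13] introduced the $\mathrm{TL}^p$ topology and the use of transport maps to rewrite graph energies as nonlocal integrals. Their method underlies the study of $p$-Laplacian learning in [21], of intersecting manifolds in [6], and of the present problem in [3]. The proof in [3] is the only earlier proof of this theorem that we know. Replacing optimal matching by cell counts and a slightly perturbed density is an idea of Caroccia, Chambolle and Slepčev [9] and of Calder and García Trillos [8]. Divol [10] uses a related comparison on metric measure spaces. Lemma 4.1 is this construction, applied to the accurately sampled vertices only.

**Nonlocal Energies:** Limits of integrals of difference quotients go back to Bourgain, Brezis and Mironescu [4] and Ponce [20]. Stefani [22] allows uniformly convergent weights and argues by mollification. Weak convergence of difference quotients is classical (compare [5, Proposition 9.3]), and treating one direction at a time before applying Fatou's lemma is familiar from Gobbino [14]. Compactness by local averaging appears in [4], and normalised averages like the one in Lemma 4.3 appear in [7].

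**Manifold Learning Results:** Wasserstein submanifolds were constructed by Hamm, Moosmüller, Schmitzer and Thorpe [16], who require the velocities to be gradients. Xu [24] proves pointwise convergence of graph Laplacians for smooth divergences by a higher-order expansion. We need only first-order information almost everywhere, in the spirit of Kirchheim's metric differential [17], and only along lines.

Section 2 lists the hypotheses and summarises the results. Section 3 collects the standard tools, and Section 4 contains the proofs and the counterexamples.

## 2 Assumptions and Main Results

The following assumptions are in force throughout. Each is made in [3] or follows from one made there. We write $a_n\gg b_n$ for $b_n/a_n\to0$, and $c,C$ for positive constants independent of $n$.

**Assumption A (Spaces).** The sets $\Omega\subset\mathbb R^k$ and $\mathcal S\subset\mathbb R^d$ are bounded, connected and open, with smooth boundaries. The set $\Lambda$ consists of absolutely continuous probability measures on $\Omega$.

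**Assumption B (Parameterisation).**

- **B.1** The map $E:\mathcal S\to\Lambda$ is onto, and $L^{-1}|\theta-\tau|\le W(E(\theta),E(\tau))\le L|\theta-\tau|$.
- **B.2** There are linear maps $B_\theta:\mathbb R^d\to\mathrm C^1(\mathbb R^k;\mathbb R^k)$ such that, for $\theta\in\mathcal S$ and $|h|<\operatorname{dist}(\theta,\partial\mathcal S)$:
  - (a) $c|h|\le\|B_\theta(h)\|_{\mathrm L^2(E(\theta))}\le C|h|$;
  - (b) $\|B_\theta(h)\|_{\mathrm C^1}\le C|h|$;
  - (c) $|\partial_tB_{\theta+th}(h)(x)|\le C|h|^2$ for $t\in[0,1]$ and $x\in\mathbb R^k$;
  - (d) $\tau\mapsto\|B_\tau(h)\|_{\mathrm L^2(E(\tau))}$ is continuous;
  - (e) $\nu_t=E(\theta+th)$ solves $\partial_t\nu_t+\operatorname{div}(B_{\theta+th}(h)\,\nu_t)=0$ in distributions on $(0,1)\times\mathbb R^k$.

**Assumption C (Probability Measures).** The probability measure $\mathbb P_{\mathcal S}$ has a continuous density $\rho$ with $c\le\rho\le C$, and $\mathbb P_\Lambda=E_\#\mathbb P_{\mathcal S}$. The density of every $\mu\in\Lambda$ lies between $c$ and $C$ on $\Omega$.

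**Assumption D (Data).** For each $n$ the pairs $(\theta_i,\hat\mu_i)$, $i\le n$, are independent, and $\theta_i\sim\mathbb P_{\mathcal S}$. Given $\theta_i$, the vertex $\hat\mu_i$ is the empirical measure of $m_n$ independent samples from $\mu_i=E(\theta_i)$. We write $\mathbb P_n=\frac1n\sum_i\delta_{\hat\mu_i}$.

**Assumption E (Kernel).** The function $\eta:[0,\infty)\to[0,\infty)$ is continuous and non-increasing, vanishes outside $[0,R]$, and has $\eta(0)>0$.

**Assumption F (Length scale).** We have $\varepsilon_n\to0$, $m_n\to\infty$, $\varepsilon_n\gg(\log n/n)^{1/d}$ and $\varepsilon_n\gg\tilde q_k(m_n)$, where
$$
\tilde q_k(m)=\begin{cases}(\log m)^{1/2}m^{-1/2}&k=1,\\ (\log m)^{3/4}m^{-1/2}&k=2,\\ (\log m)^{1/3}m^{-1/3}&k=3,\\ (\log m)^{1/2}m^{-1/4}&k=4,\\ m^{-1/k}&k\ge5.\end{cases}
$$

Under these assumptions the following statements hold with probability one.

- **Compactness** (Theorem 4.4). For $p\ge1$, uniformly bounded sequences of bounded energy are precompact in $\mathrm{TL}^p$. An $\mathrm L^p$ bound suffices if $m_n$ grows at least like a power of $n$. This covers the condition $\sup_n n/m_n<\infty$ used in [3, Subsection 4.1].
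- **$\Gamma$-Convergence** (Theorem 4.6). For $p>1$, $\mathcal E_n$ $\Gamma$-converges to $\mathcal E_\infty$ in $\mathrm{TL}^p$, with or without a constraint $\|f\|_{\mathrm L^\infty}\le M$.
- **The case $p=1$** (Theorem 4.9). For tangent fields, the $\Gamma$-limit is the extension of (1.2) to functions of bounded variation.

## 3 Background

### 3.1 Optimal Transport

We work in the compact metric space $X=(\mathcal P(\overline\Omega),W)$. The tangent space $\operatorname{Tan}_\mu$ is the closure of $\{\nabla\phi:\phi\in\mathrm C_c^\infty(\mathbb R^k)\}$ in $\mathrm L^2(\mu;\mathbb R^k)$. We use the basic description of curves in Wasserstein space.

**Theorem 3.1** ([2, Theorems 1.1.2 and 8.3.1, Proposition 8.4.5]). *Let $(\nu_t)$ be a Lipschitz curve in $X$. Its speed $|\nu'|(t)=\lim_{s\to0}W(\nu_{t+s},\nu_t)/|s|$ exists for almost every $t$, and $W(\nu_a,\nu_b)\le\int_a^b|\nu'|(t)\,dt$. There is a Borel field $V_t$ solving $\partial_t\nu_t+\operatorname{div}(V_t\nu_t)=0$ such that, for almost every $t$, $V_t\in\operatorname{Tan}_{\nu_t}$ and $\|V_t\|_{\mathrm L^2(\nu_t)}=|\nu'|(t)$.*

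The rates in Assumption F come from the following known estimates.

**Proposition 3.2.** *Let $\mu^{(m)}$ be the empirical measure of $m\ge3$ independent samples from $\mu\in\Lambda$. For each $a>0$ there is $C_a$, independent of $\mu$ and $m$, such that*
$$
\operatorname{Prob}\big(W(\mu,\mu^{(m)})>C_a\tilde q_k(m)\big)\le C_am^{-a}.
$$

*Proof.* For $k=1$, let $G$ and $G_m$ be the two distribution functions. Since $G^{-1}$ is uniformly Lipschitz, the monotone coupling gives $W(\mu,\mu^{(m)})\le C\|G-G_m\|_\infty$. Now use $\operatorname{Prob}(\|G-G_m\|_\infty>t)\le2e^{-2mt^2}$ from [18].

For $k=2,3$, the stated bound holds even for the larger $\infty$-Wasserstein distance [12, Theorem 1.1]. That theorem applies on any bounded connected Lipschitz domain, and its constants depend on $\mu$ only through the two bounds on the density.

For $k\ge4$, [11, Theorem 1] gives $\mathbb E\,W^2(\mu,\mu^{(m)})\le C\tilde q_k(m)^2$ for all measures on a fixed bounded set. Moving one sample changes $W^2$ by at most $\operatorname{diam}(\Omega)^2/m$. As in [23], the bounded differences inequality [19] then gives $\operatorname{Prob}(W^2>\mathbb EW^2+t)\le e^{-cmt^2}$. Take for $t$ a large multiple of $(\log m/m)^{1/2}$, which is $O(\tilde q_k(m)^2)$. ∎

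### 3.2 The Metric Transportation Space $\mathrm{TL}^p$

For $\mathbb P,\mathbb Q\in\mathcal P(X)$, $f\in\mathrm L^p(\mathbb P)$ and $g\in\mathrm L^p(\mathbb Q)$, set
$$
d_{\mathrm{TL}^p}(f,g)^p=\inf_\pi\int\big(W(\mu,\nu)^p+|f(\mu)-g(\nu)|^p\big)\,d\pi(\mu,\nu),
$$
where $\pi$ ranges over couplings of $\mathbb P$ and $\mathbb Q$. This is the $p$-Wasserstein distance between the graphs of $f$ and $g$, so it is a metric [13]. Convergence can be tested against Lipschitz functions.

**Proposition 3.3.** *Suppose that $\mathbb P_n\to\mathbb P_\Lambda$ weakly. Then $f_n\in\mathrm L^p(\mathbb P_n)$ converges to $f\in\mathrm L^p(\mathbb P_\Lambda)$ in $\mathrm{TL}^p$ if and only if*
$$
\inf_{F\in\operatorname{Lip}(X)}\ \limsup_{n\to\infty}\big(\|f_n-F\|_{\mathrm L^p(\mathbb P_n)}+\|f-F\|_{\mathrm L^p(\mathbb P_\Lambda)}\big)=0 .
$$

*Proof.* Since $X$ is compact, there are couplings $\pi_n$ of $\mathbb P_n$ and $\mathbb P_\Lambda$ with $\|W\|_{\mathrm L^p(\pi_n)}\to0$. The triangle inequality gives
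$$
\begin{aligned}
d_{\mathrm{TL}^p}(f_n,f)&\le\|f_n-F\|_{\mathrm L^p(\mathbb P_n)}+\|f-F\|_{\mathrm L^p(\mathbb P_\Lambda)}+(1+\operatorname{Lip}F)\|W\|_{\mathrm L^p(\pi_n)},\\
\|f_n-F\|_{\mathrm L^p(\mathbb P_n)}&\le\|f-F\|_{\mathrm L^p(\mathbb P_\Lambda)}+(1+\operatorname{Lip}F)\,d_{\mathrm{TL}^p}(f_n,f).
\end{aligned}
$$
The first line proves sufficiency. The second proves necessity, because Lipschitz functions are dense in $\mathrm L^p(\mathbb P_\Lambda)$. ∎

### 3.3 Sobolev Spaces on Wasserstein Submanifolds

In [3] the domain of $\mathcal E_\infty$ is the Hajłasz space. It consists of those $f\in\mathrm L^p(\mathbb P_\Lambda)$ for which some $g\in\mathrm L^p(\mathbb P_\Lambda)$ satisfies $|f(\mu)-f(\nu)|\le W(\mu,\nu)(g(\mu)+g(\nu))$ outside a null set. By B.1 and C, this is equivalent to the same condition for $f\circ E$ on $\mathcal S$. For $p>1$ that condition characterises $\mathrm W^{1,p}(\mathcal S)$ [15, Theorem 1], so the domain agrees with ours. For $p=1$ it defines a subspace of $\mathrm W^{1,1}(\mathcal S)$.

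The regularity of $\partial\mathcal S$ provides Sobolev extension, the compact embedding $\mathrm W^{1,p}(\mathcal S)\subset\mathrm L^p(\mathcal S)$, and the volume bound
$$
|\mathcal S\cap B(\theta,r)|\ge cr^d\qquad(\theta\in\mathcal S,\ 0<r\le1). \tag{3.1}
$$

### 3.4 $\Gamma$-Convergence

The energies $\mathcal E_n$ $\Gamma$-converge to $\mathcal E_\infty$ if two conditions hold for every $f\in\mathrm L^p(\mathbb P_\Lambda)$. Every sequence $f_n\to f$ in $\mathrm{TL}^p$ must satisfy $\liminf\mathcal E_n(f_n)\ge\mathcal E_\infty(f)$. Some sequence $f_n\to f$, called a recovery sequence, must satisfy $\limsup\mathcal E_n(f_n)\le\mathcal E_\infty(f)$. Almost sure convergence means that both conditions hold, for all $f$, on a single event of probability one.

## 4 Proofs

Subsection 4.1 derives the integral form of the energy and deduces compactness. Subsection 4.2 proves the main theorem. The last two subsections concern the corrections and are not needed for it. Unless stated otherwise, $1\le p<\infty$.

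### 4.1 Compactness

By Assumption F we can fix a scale $r_n$ with
$$
\max\{(\log n/n)^{1/d},\ \tilde q_k(m_n)\}\ll r_n\ll\varepsilon_n .
$$
Let $I_n=\{i\le n:W(\hat\mu_i,\mu_i)\le r_n\}$ index the accurately sampled vertices.

**Lemma 4.1.** *With probability one, for all large $n$ there are Borel maps $T_n:\mathcal S\to\{\hat\mu_i:i\in I_n\}$ and $\rho_n:\mathcal S\to(0,\infty)$ such that:*

1. *$T_{n\#}(\rho_n\,d\theta)=\frac1n\sum_{i\in I_n}\delta_{\hat\mu_i}$;*
2. *$\sup_\theta W(T_n(\theta),E(\theta))\le(2L+1)r_n$, and $\rho_n\to\rho$ uniformly;*
3. *$n-|I_n|\le2nr_n^d$. If $m_n\ge n^\gamma$ for some $\gamma>0$ and all large $n$, then $|I_n|=n$.*

*Proof.* Put $\beta_n=\sup_\theta\operatorname{Prob}(i\notin I_n\mid\theta_i=\theta)$. Since $r_n\gg\tilde q_k(m_n)\ge m_n^{-1/2}$, Proposition 3.2 gives, for each $a>0$ and all large $n$,
$$
\beta_n\le C_am_n^{-a}\le C_ar_n^{2a}. \tag{4.1}
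$$
We use Chernoff's bound $\operatorname{Prob}(|N-\mathbb EN|>t\,\mathbb EN)\le2e^{-t^2\mathbb EN/3}$, valid for binomial $N$ and $0<t\le1$.

Partition $\mathcal S$ into the Voronoi cells of a maximal $r_n$-separated subset. Each cell $Q$ has diameter at most $2r_n$, and $\mathbb P_{\mathcal S}(Q)\ge cr_n^d$ by (3.1). In particular, there are at most $n$ cells for large $n$. The count $N_Q=\#\{i\in I_n:\theta_i\in Q\}$ is binomial with mean $(1+O(\beta_n))\,n\mathbb P_{\mathcal S}(Q)\gg\log n$. Chernoff's bound, a union bound and the Borel–Cantelli lemma give
$$
\max_Q\Big|\frac{N_Q}{n\mathbb P_{\mathcal S}(Q)}-1\Big|\to0\quad\text{almost surely.}
$$
Split $Q$ into $N_Q$ Borel pieces of equal $\mathbb P_{\mathcal S}$-measure, one for each index $i$ counted by $N_Q$. Set $T_n=\hat\mu_i$ on the piece of $i$, and set $\rho_n=\rho N_Q/(n\mathbb P_{\mathcal S}(Q))$ on $Q$. Each piece has $\rho_n$-mass $1/n$ and lies within $2r_n$ of its $\theta_i$. This proves parts 1 and 2.

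By (4.1), $\beta_n\le r_n^d$ for large $n$. Thus $n-|I_n|$ is stochastically dominated by a binomial variable with mean $nr_n^d\gg\log n$, and the same argument bounds it by $2nr_n^d$. If $m_n\ge n^\gamma$, then (4.1) with $a=3/\gamma$ gives $\sum_nn\beta_n<\infty$, so eventually $|I_n|=n$. ∎

From here to the end of Subsection 4.3 the argument is deterministic. We fix an outcome for which Lemma 4.1 holds and take $n$ large. For $f_n\in\mathrm L^p(\mathbb P_n)$ and $f\in\mathrm L^p(\mathbb P_\Lambda)$ we always write
$$
u_n=f_n\circ T_n,\qquad u=f\circ E .
$$

**Lemma 4.2.** *If $f_n\to f$ in $\mathrm{TL}^p$, then $u_n\to u$ in $\mathrm L^p(\mathcal S)$. The converse holds provided $\frac1n\sum_{i\notin I_n}|f_n(\hat\mu_i)|^p\to0$. Both statements also hold along subsequences.*

*Proof.* Let $F\in\operatorname{Lip}(X)$. By Lemma 4.1, $F\circ T_n\to F\circ E$ uniformly and $\int F\,d\mathbb P_n\to\int F\,d\mathbb P_\Lambda$. Hence Proposition 3.3 applies. Moreover,
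$$
\|f_n-F\|_{\mathrm L^p(\mathbb P_n)}^p=\int_{\mathcal S}|u_n-F\circ T_n|^p\rho_n\,d\theta+\frac1n\sum_{i\notin I_n}|(f_n-F)(\hat\mu_i)|^p. \tag{4.2}
$$
Dropping the last sum gives
$$
\|u_n-u\|_{\mathrm L^p(\mathcal S)}\le C\big(\|f_n-F\|_{\mathrm L^p(\mathbb P_n)}+\|f-F\|_{\mathrm L^p(\mathbb P_\Lambda)}\big)+o(1),
$$
which proves the first claim. Under the hypotheses of the converse, (4.2) tends to $\|f-F\|^p_{\mathrm L^p(\mathbb P_\Lambda)}$, and this can be made arbitrarily small by the choice of $F$. ∎

We now rewrite the energy. Let $\mathcal E_n^\circ\le\mathcal E_n$ be the part of the sum (1.1) with $i,j\in I_n$. When $\theta$ and $\theta+\varepsilon_nh$ lie in $\mathcal S$, define
$$
\begin{aligned}
D_n^hv(\theta)&=\frac{v(\theta+\varepsilon_nh)-v(\theta)}{\varepsilon_n},\\
w_n(\theta,h)&=\eta\Big(\frac{W(T_n(\theta),T_n(\theta+\varepsilon_nh))}{\varepsilon_n}\Big)\rho_n(\theta)\,\rho_n(\theta+\varepsilon_nh),
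\end{aligned}
$$
and let both be zero otherwise. Lemma 4.1(1) turns the double sum into an integral over $(\theta,\tau)\in\mathcal S\times\mathcal S$. Substituting $\tau=\theta+\varepsilon_nh$ gives
$$
\mathcal E_n^\circ(f_n)=\int_{\mathbb R^d}\int_{\mathcal S}w_n(\theta,h)\,|D_n^hu_n(\theta)|^p\,d\theta\,dh. \tag{4.3}
$$
By Lemma 4.1(2), uniformly in $\theta$ and $\tau$,
$$
W(T_n(\theta),T_n(\tau))=W(E(\theta),E(\tau))+o(\varepsilon_n). \tag{4.4}
$$
Choose $b>0$ with $\eta(2Lb)>0$. Then B.1 and (4.4) show that, whenever $\theta+\varepsilon_nh\in\mathcal S$,
$$
c\,\mathbf 1_{\{|h|\le b\}}\le w_n(\theta,h)\le C\,\mathbf 1_{\{|h|\le L(R+1)\}}. \tag{4.5}
$$

**Lemma 4.3.** *For every $f_n$ there is $v_n\in\mathrm W^{1,p}(\mathcal S)$ with*
$$
\varepsilon_n^{-1}\|u_n-v_n\|_{\mathrm L^p(\mathcal S)}+\|\nabla v_n\|_{\mathrm L^p(\mathcal S)}\le C\,\mathcal E_n(f_n)^{1/p}.
$$

*Proof.* Let $J(\theta,\tau)=(b\varepsilon_n-|\theta-\tau|)_+$ and $Z(\theta)=\int_{\mathcal S}J(\theta,\tau)\,d\tau$. By (3.1), $Z\ge c\varepsilon_n^{d+1}$. The Lipschitz function $v_n(\theta)=Z(\theta)^{-1}\int_{\mathcal S}J(\theta,\tau)u_n(\tau)\,d\tau$ satisfies
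$$
\nabla v_n(\theta)=\frac1{Z(\theta)}\int_{\mathcal S}\nabla_\theta J(\theta,\tau)\,\big(u_n(\tau)-v_n(\theta)\big)\,d\tau .
$$
Put
$$
G(\theta)=\int_{|h|\le b}|D_n^hu_n(\theta)|\,dh=\varepsilon_n^{-d-1}\int_{\mathcal S\cap B(\theta,b\varepsilon_n)}|u_n(\tau)-u_n(\theta)|\,d\tau .
$$
From $J\le b\varepsilon_n$ we get $|v_n-u_n|\le C\varepsilon_nG$. From $|\nabla_\theta J|\le1$ we then get $|\nabla v_n|\le CG+C\varepsilon_n^{-1}|u_n-v_n|\le CG$. Finally, Hölder's inequality, (4.5) and (4.3) give $\|G\|^p_{\mathrm L^p(\mathcal S)}\le C\mathcal E_n(f_n)$. ∎

**Theorem 4.4 (Compactness).** *With probability one the following holds. Let $\|f_n\|_{\mathrm L^p(\mathbb P_n)}$ and $\mathcal E_n(f_n)$ be bounded. Suppose either that $m_n\ge n^\gamma$ for some $\gamma>0$ and all large $n$, or that $\|f_n\|_{\mathrm L^\infty(\mathbb P_n)}$ is bounded. Then a subsequence of $f_n$ converges in $\mathrm{TL}^p$ to some $f$. We have $f\circ E\in\mathrm W^{1,p}(\mathcal S)$ if $p>1$, and $f\circ E\in\mathrm{BV}(\mathcal S)$ if $p=1$.*

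*Proof.* By (4.2) with $F=0$, the sequence $u_n$ is bounded in $\mathrm L^p(\mathcal S)$. By Lemma 4.3, $v_n$ is bounded in $\mathrm W^{1,p}(\mathcal S)$ and $u_n-v_n\to0$ in $\mathrm L^p(\mathcal S)$. Rellich's theorem gives a subsequence along which $v_n$, and hence $u_n$, converges in $\mathrm L^p(\mathcal S)$ to a function $u$ of the stated regularity. Under either hypothesis, Lemma 4.1(3) gives $\frac1n\sum_{i\notin I_n}|f_n(\hat\mu_i)|^p\to0$. Apply Lemma 4.2 with $f=u\circ E^{-1}$. ∎

### 4.2 $\Gamma$-Convergence

The limit of the weights is determined by the speed of $E$ along lines.

**Lemma 4.5.** *The function $(\theta,h)\mapsto|h|_\theta$ is Borel. Along any segment in $\mathcal S$, the curve $\nu_t=E(\theta+th)$ has speed $|h|_{\theta+th}$ for almost every $t$. Consequently, for every $h$,*
$$
w_n(\theta,h)\to w(\theta,h)\quad\text{for almost every }\theta\in\mathcal S. \tag{4.6}
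$$

*Proof.* Conditions B.2(c) and B.2(e) are local along lines and invariant under rescaling $h$, so they hold on every segment in $\mathcal S$. Let $\phi$ range over a countable $\mathrm C^1$-dense subset of $\mathrm C_c^\infty(\mathbb R^k)$. Then
$$
|h|_\theta^2=\sup_\phi\Big(2\int\nabla\phi\cdot B_\theta(h)\,dE(\theta)-\int|\nabla\phi|^2\,dE(\theta)\Big).
$$
By B.2(b) and (c), the first integral is continuous along lines parallel to $h$. By B.2(e), it is therefore the derivative in the direction $h$ of the continuous function $\theta\mapsto\int\phi\,dE(\theta)$. This proves measurability.

Let $V_t$ be the field of Theorem 3.1. Subtracting the two continuity equations shows that $\int\nabla\phi\cdot(B_{\theta+th}(h)-V_t)\,d\nu_t=0$ for all $\phi$, for almost every $t$. Since $V_t$ is tangent, $V_t=\Pi_{\theta+th}B_{\theta+th}(h)$, which identifies the speed.

By Fubini's theorem, $W(E(\theta),E(\theta+\varepsilon_nh))/\varepsilon_n\to|h|_\theta$ for almost every $\theta$. Now (4.6) follows from (4.4), the uniform convergence of $\rho_n$, and the continuity of $\eta$ and $\rho$. ∎

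**Theorem 4.6 ($\Gamma$-Convergence).** *Let Assumptions A–F hold and let $p>1$. With probability one, $\mathcal E_n$ $\Gamma$-converges to $\mathcal E_\infty$ in $\mathrm{TL}^p$. The same is true, for every $M>0$, on the set of functions bounded in absolute value by $M$.*

The theorem is the combination of the next two lemmas.

**Lemma 4.7 (lim sup-inequality).** *Let $p\ge1$, $0<M\le\infty$, and $f\in\mathrm L^p(\mathbb P_\Lambda)$ with $|f|\le M$. There are $f_n\to f$ in $\mathrm{TL}^p$ with $|f_n|\le M$ and $\limsup\mathcal E_n(f_n)\le\mathcal E_\infty(f)$.*

*Proof.* Suppose first that $u$ is the restriction of a function in $\mathrm C_c^\infty(\mathbb R^d)$. Then $f$ is Lipschitz on $\Lambda$. Extend it to $X$ by $\nu\mapsto\inf_{\mu\in\Lambda}\{f(\mu)+\operatorname{Lip}(f)W(\mu,\nu)\}$, truncate at $\pm M$, and call the resulting Lipschitz function $F$. Let $f_n$ be the restriction of $F$ to the vertices. By Proposition 3.3, $f_n\to f$.

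Lemma 4.1(2) gives $\|u_n-u\|_\infty\le Cr_n=o(\varepsilon_n)$. Hence $D_n^hu_n\to h\cdot\nabla u$ pointwise, and $|D_n^hu_n|\le C(1+|h|)$. By (4.5) and (4.6), dominated convergence in (4.3) yields $\mathcal E_n^\circ(f_n)\to\mathcal E_\infty(f)$.

At most $4n^2r_n^d$ ordered pairs have an index outside $I_n$. Across any edge, $F$ changes by at most $\operatorname{Lip}(F)R\varepsilon_n$. Therefore
$$
0\le\mathcal E_n(f_n)-\mathcal E_n^\circ(f_n)\le C(r_n/\varepsilon_n)^d\to0 .
$$

For general $f$, extension, truncation and mollification give functions $u^\ell\in\mathrm C_c^\infty(\mathbb R^d)$ with $|u^\ell|\le M$ that converge to $u$ in $\mathrm L^p(\mathcal S)$, and in $\mathrm W^{1,p}(\mathcal S)$ if $\mathcal E_\infty(f)<\infty$. The weight $w$ inherits the upper bound in (4.5), so (1.2) is continuous on $\mathrm W^{1,p}(\mathcal S)$. A diagonal choice among the recovery sequences of the $u^\ell\circ E^{-1}$ completes the proof. ∎

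**Lemma 4.8 (lim inf-inequality).** *If $p>1$ and $f_n\to f$ in $\mathrm{TL}^p$, then $\liminf\mathcal E_n(f_n)\ge\mathcal E_\infty(f)$.*

*Proof.* We may assume that the lower limit is finite and pass to a subsequence attaining it. By Lemmas 4.2 and 4.3, $u_n$ and $v_n$ converge to $u$ in $\mathrm L^p(\mathcal S)$, and $\nabla v_n$ is bounded in $\mathrm L^p(\mathcal S)$. Thus $u\in\mathrm W^{1,p}(\mathcal S)$.

Fix $h$ and an open set $U\Subset\mathcal S$. For large $n$,
$$
\|D_n^hu_n\|_{\mathrm L^p(U)}\le|h|\,\|\nabla v_n\|_{\mathrm L^p(\mathcal S)}+2\varepsilon_n^{-1}\|u_n-v_n\|_{\mathrm L^p(\mathcal S)}\le C(1+|h|). \tag{4.7}
$$
For $\phi\in\mathrm C_c^\infty(U)$,
$$
\int\phi\,D_n^hu_n\,d\theta=\int u_n\,D_n^{-h}\phi\,d\theta\to-\int u\,h\cdot\nabla\phi\,d\theta. \tag{4.8}
$$
Hence $D_n^hu_n\rightharpoonup h\cdot\nabla u$ in $\mathrm L^p(U)$.

Let $p'=p/(p-1)$. For $g\in\mathrm L^{p'}(U)$, dominated convergence with (4.5) and (4.6) gives $w_n(\cdot,h)^{1/p}g\to w(\cdot,h)^{1/p}g$ in $\mathrm L^{p'}(U)$. It follows that
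$$
w_n(\cdot,h)^{1/p}D_n^hu_n\rightharpoonup w(\cdot,h)^{1/p}\,h\cdot\nabla u\quad\text{in }\mathrm L^p(U).
$$
The norm is weakly lower semicontinuous, so
$$
\liminf_{n\to\infty}\int_{\mathcal S}w_n(\theta,h)|D_n^hu_n|^p\,d\theta\ge\int_Uw(\theta,h)|h\cdot\nabla u|^p\,d\theta .
$$
Let $U$ increase to $\mathcal S$ and integrate in $h$. Fatou's lemma and (4.3) give $\liminf\mathcal E_n^\circ(f_n)\ge\mathcal E_\infty(f)$, and $\mathcal E_n\ge\mathcal E_n^\circ$. ∎

### 4.3 The Case $p=1$

For $u=f\circ E\in\mathrm{BV}(\mathcal S)$ define
$$
\mathcal E_\infty^{\mathrm{BV}}(f)=\int_{\mathbb R^d}\int_{\mathcal S}w(\theta,h)\,d|h\cdot Du|(\theta)\,dh,
$$
and set $\mathcal E_\infty^{\mathrm{BV}}(f)=+\infty$ otherwise. On $\mathrm W^{1,1}(\mathcal S)$ this agrees with (1.2).

**Theorem 4.9.** *Suppose that $B_\theta(h)\in\operatorname{Tan}_{E(\theta)}$ for all $\theta$ and $h$. Then Theorem 4.6 holds for $p=1$ with limit $\mathcal E_\infty^{\mathrm{BV}}$.*

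*Proof.* By tangency and B.2(d), $|h|_\theta$ and $w(\theta,h)$ are continuous in $\theta$.

For the lower bound, begin as in Lemma 4.8. Now $u\in\mathrm{BV}(\mathcal S)$, and (4.7)–(4.8) show that $D_n^hu_n$ converges weakly-$*$ to $h\cdot Du$ as measures on $U$. By Lemma 4.5 and Theorem 3.1, uniformly on $U$,
$$
\frac{W(E(\theta),E(\theta+\varepsilon_nh))}{\varepsilon_n}\le\int_0^1|h|_{\theta+t\varepsilon_nh}\,dt=|h|_\theta+o(1).
$$
As $\eta$ is non-increasing and uniformly continuous, (4.4) gives $w_n(\cdot,h)\ge w(\cdot,h)-o(1)$ uniformly on $U$. For $\phi\in\mathrm C_c(U)$ with $|\phi|\le1$, we obtain from (4.7) that
$$
\liminf_n\int_{\mathcal S}w_n|D_n^hu_n|\,d\theta\ge\lim_n\int_U\phi\,w\,D_n^hu_n\,d\theta=\int_U\phi\,w\,d(h\cdot Du).
$$
Take the supremum over $\phi$ and $U$, and apply Fatou's lemma in $h$.

For the upper bound, Lemma 4.7 leaves only the case $u\in\mathrm{BV}(\mathcal S)$, $|u|\le M$. There are $u^\ell\in\mathrm W^{1,1}(\mathcal S)$ with $u^\ell\to u$ in $\mathrm L^1$ and $\|\nabla u^\ell\|_{\mathrm L^1}\to|Du|(\mathcal S)$ [1, Theorem 3.9]. Truncation at $\pm M$ preserves both properties, by lower semicontinuity of the variation. Reshetnyak's theorem [1, Theorem 2.39] says that $\int\sigma(\theta,dDu/d|Du|)\,d|Du|$ is continuous along such sequences whenever $\sigma$ is bounded and continuous on $\mathcal S\times\mathbb S^{d-1}$. With $\sigma(\theta,\xi)=\int w(\theta,h)|h\cdot\xi|\,dh$, this gives $\mathcal E_\infty(u^\ell\circ E^{-1})\to\mathcal E_\infty^{\mathrm{BV}}(f)$. Lemma 4.7 and a diagonal choice finish the proof. ∎

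### 4.4 Counterexamples

The following examples justify the three corrections listed in Subsection 1.1.

**Example 4.10 (The domain for $p=1$).** Let $u$ be $M$ times the indicator of a ball compactly contained in $\mathcal S$. Its mollifications are bounded in $\mathrm W^{1,1}(\mathcal S)$. By Lemma 4.7 and a diagonal choice, $f=u\circ E^{-1}$ is the $\mathrm{TL}^1$ limit of a sequence with $|f_n|\le M$ and bounded energy. But $u\notin\mathrm W^{1,1}(\mathcal S)$, so $\mathcal E_\infty(f)=+\infty$. Thus $\mathcal E_\infty$ is never the $\Gamma$-limit for $p=1$.

**Example 4.11 (The projection).** Let $\Omega$ be the unit disc and $\mathcal S=(-1,1)$. Choose $0\ne\psi\in\mathrm C_c^\infty(\Omega)$ with $|\Delta\psi|\le1/(2\pi)$, and let $E(\theta)$ have density $g_\theta=1/\pi+\theta\Delta\psi$. For every $\lambda\in\mathbb R$, the fields
$$
B_\theta^\lambda(h)=h\,\frac{\lambda\nabla^\perp\psi-\nabla\psi}{g_\theta}
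$$
satisfy B.2. Their flows move mass at bounded speed, so $E$ is Lipschitz. Testing against $\psi$ gives $|\theta-\tau|\,\|\nabla\psi\|_{\mathrm L^2}^2\le\operatorname{Lip}(\psi)\,W(E(\theta),E(\tau))$, so B.1 holds.

The graph energies do not depend on $\lambda$. However, $|B_\theta^\lambda(h)|=(1+\lambda^2)^{1/2}|B_\theta^0(h)|$, so without $\Pi_\theta$ the functional (1.2) would be proportional to $(1+\lambda^2)^{-(p+1)/2}$. One must therefore either assume tangency or project.

**Example 4.12 (The growth of $m_n$ in Theorem 4.4).** Suppose that $m_n=o(\log n)$, and fix $x_0\in\Omega$. By Assumption C there are $\kappa,q>0$ with $W(\delta_{x_0},\mu)\ge2\kappa$ and $\mu(B(x_0,\kappa))\ge q$ for all $\mu\in\Lambda$. The probability that no vertex is supported in $B(x_0,\kappa)$ is at most $\exp(-nq^{m_n})$, which is summable. Almost surely, then, for all large $n$ some vertex lies at distance at least $\kappa$ from $\Lambda$. This vertex and all its neighbours have indices outside $I_n$.

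Here $nr_n^{d+p}\gg\log n$, because $r_n\ge m_n^{-1/2}$. The proof of Lemma 4.1(3) therefore gives $n-|I_n|\le2nr_n^{d+p}$. Let $f_n$ equal $n^{1/p}$ at the chosen vertex and zero at the others. The vertices are almost surely distinct, so
$$
\|f_n\|_{\mathrm L^p(\mathbb P_n)}=1,\qquad\mathcal E_n(f_n)\le C(r_n/\varepsilon_n)^{d+p}\to0,\qquad u_n=0 .
$$
By Lemma 4.2, any $\mathrm{TL}^p$ cluster point is zero. Since norms converge under $\mathrm{TL}^p$ convergence, there is no cluster point.
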